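# Tight subgradient complexity for every nondominated set in convex bi-objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations of functions and subgradients are needed to approximate, with error $\epsilon$, the nondominated set of a convex and possibly non-differentiable problem with two objectives and $n\ge2$ variables. For objectives scaled to a fixed range and a known feasible set, the answer is, up to absolute constants, $n(N_1+N_{1/2}+N_{1/4}+\dots)$. Here $N_\eta$ is the size of a smallest $\eta$-approximation, and the sum extends over $\eta\ge\epsilon$. This holds separately for every nondominated set. One deterministic algorithm attains the bound without knowing the set. No randomized algorithm, even if it is told the set, does better on all problems having that set. Constraints given by subgradients add a term independent of $\epsilon$. For a fixed number $2\le p\le n$ of objectives we show that the worst-case order is $n\epsilon^{-(p-1)/2}$. Only evaluations are counted, not arithmetic operations.

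**Keywords** Multi-objective optimization · Non-differentiable convex optimization · Approximation algorithm · Oracle complexity

## 1 Introduction

A convex problem with conflicting objectives usually has infinitely many nondominated points. In practice one computes finitely many solutions and encloses the nondominated set between two polyhedra. The question is then how the effort depends on the tolerance, on the number of variables and on the shape of the set.

Ehrgott, Shao and Schöbel [11] extended Benson's outer approximation algorithm [4] to convex problems. They obtain each cut from a linearization of the objectives and constraints, and they show by examples that a linearization with arbitrary subgradients may give no cut. They leave open how to treat the non-differentiable case efficiently and how to bound the effort needed for a given quality.

Later work has addressed both questions with an exactly solved scalarization as the unit of effort. Löhne et al. [17] avoid differentiability by using dual solutions of the scalarizations. Ararat et al. [2] prove that a norm-minimizing variant makes $O(\epsilon^{-(p-1)/2})$ cuts for $p$ objectives, see also [1]. For $p=2$ this order was known for sandwich algorithms [20]. Daskalakis et al. [9] compare the number of weighted sum problems solved with the smallest size $N_\epsilon$ of an approximation, and show that no algorithm keeps the ratio bounded.

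A scalarization is itself a non-differentiable convex programme. With $n$ variables it needs the order of $n\log(1/\epsilon)$ linearizations in the worst case [19, 8]. Even with the best choice of scalarizations, solving each from scratch therefore leads to the order $nN_\epsilon\log(1/\epsilon)$. The evident lower bound is only the larger of $N_\epsilon$ and $n\log(1/\epsilon)$. Sharing work between scalarizations has been analysed for smooth, strongly convex objectives [5], but we know of no such analysis for general convex problems.

In this paper we close the gap for two objectives. For problems normalized as in Sect. 2, the number of linearizations needed is of order
$$n\sum_{k\ge0,\ 2^{-k}\ge\epsilon}N_{2^{-k}}\;+\;\beta ,$$
where $\beta$ is the logarithm of the ratio of the volumes of a known enclosing set and the feasible set. The upper bound holds for every choice of subgradients and needs no constraint qualification beyond positive volume. The lower bound holds for every nondominated set, in the worst case over the problems that have it. A guarantee of this kind is called universal optimality in [14]. In particular, for a curved nondominated set the average cost of a point is of order $n$, however small $\epsilon$ is.

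Our tools have classical origins. The cutting plane step combines the centre of gravity method [16] with the exponential densities of [15]. The lower bound builds on the nested boxes of [19] and on the technique of revealing random signs one at a time [8, 12]. Weighted dyadic intervals go back to [7], enlarged caps are standard in polytope approximation [3], and nets of reference points were used by Dudley [10].

Section 2 contains the definitions. In Sect. 3 we show that neighbouring scalarizations cost $O(n)$ linearizations each on average. The algorithm for two objectives is given in Sect. 4. In Sect. 5 we prove the matching lower bound and give examples. Section 6 treats any fixed number of objectives, and Sect. 7 concludes.

## 2 Convex multi-objective programming problem

We write $y\leqq y'$ for the componentwise order, $\mathbb R^p_\geqq$ for the nonnegative orthant, $e=(1,\dots,1)^T$ and $\Lambda=\{\lambda\in\mathbb R^p_\geqq:e^T\lambda=1\}$. For $p\ge2$ consider
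$$\min f(x)=(f_1(x),\dots,f_p(x))^T\quad\text{s.t. } x\in\mathcal X=\{x\in\mathcal B: g(x)\leqq0\}.\tag{1}$$
Here $\mathcal B\subset\mathbb R^n$ is a known compact convex set, and the components of $f$ and $g$ are convex on $\mathbb R^n$. The extended feasible set in objective space is $\mathcal P=f(\mathcal X)+\mathbb R^p_\geqq$. It determines the nondominated set and is determined by it. Let $h(\lambda)=\min_{y\in\mathcal P}\lambda^Ty$.

**Definition 2.1** Problem (1) is *normalized* if $\mathcal X$ has positive volume, $0\leqq f(x)\leqq4e$ on $\mathcal X$, and all nondominated points lie in $[0,1]^p$. We then put $\beta=\ln(\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal X)$. A set is *admissible* if it equals $\mathcal C+\mathbb R^p_\geqq$ for a nonempty compact convex $\mathcal C\subseteq[0,1]^p$.

The conditions on $f$ can be met by shifting and scaling whenever bounds on the objectives are known. The set $\mathcal P$ of a normalized problem is admissible. Throughout, problems are normalized and $0<\epsilon\le1/16$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless marked with the subscript $p$.

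**Definition 2.2** A finite set $S\subset\mathcal P$ is an *$\eta$-cover* if $\mathcal P+\eta e\subseteq\operatorname{conv}S+\mathbb R^p_\geqq$. Let $N_\eta(\mathcal P)$ be the smallest size of an $\eta$-cover, and
$$E_\epsilon(\mathcal P)=\sum_{k\ge0,\ 2^{-k}\ge\epsilon}N_{2^{-k}}(\mathcal P).$$

By separation, $S$ is an $\eta$-cover if and only if
$$\min_{y\in S}\lambda^Ty\le h(\lambda)+\eta\quad\text{for all }\lambda\in\Lambda.\tag{2}$$
For an $\epsilon$-cover $S$, the nondominated points of $\operatorname{conv}S+\mathbb R^p_\geqq$ are weakly $\epsilon e$-nondominated in $\mathcal P$. This is the guarantee considered in [11].

A *linearization* at $x$ consists of the value and one subgradient of every $f_i$ and $g_j$ at $x$. A method has access to $f$ and $g$ only through linearizations and has no influence on the choice of subgradients. A feasible solution counts as *computed* once the problem has been linearized there.

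We use coordinates along $e$. Let $U=\{u\in\mathbb R^p:e^Tu=0\}$, with inner product $\langle u,u'\rangle=u^Tu'/p$ and norm $|\cdot|$. Let $U_0$ be the projection of $[0,1]^p$ onto $U$. Then $\mathcal P=\{u+te:t\ge v(u)\}$ for the convex function
$$v(u)=\min_{x\in\mathcal X}\max_i\,(f_i(x)-u_i).$$
A subgradient $\zeta\in\partial v(u)$ corresponds to the weight vector $\lambda=(e-\zeta)/p\in\Lambda$, and
$$\lambda^T(u'+te)=t-\langle\zeta,u'\rangle,\qquad h(\lambda)=v(u)-\langle\zeta,u\rangle.\tag{3}$$
Every $\lambda\in\Lambda$ arises in this way from some $u\in U_0$.

We need Grünbaum's inequality [13] in its form for log-concave densities, see [18].

**Theorem 2.3** *A closed halfspace containing the centroid of a log-concave probability density on $\mathbb R^n$ has probability at least $\exp(-1)$.*

## 3 Solving a sequence of scalarizations

Let $q(u)$ be $\rho|u|^2$ plus an affine function, where $\rho>0$. Define
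$$\sigma_q(y)=\min_{u\in U}\{\max_i(y_i-u_i)+q(u)\}.$$
This function is convex and nondecreasing, and $\sigma_q(y+te)=\sigma_q(y)+t$. We scalarize (1) by $\varphi=\sigma_q\circ f$. The optimal value is $m^*=\min(v+q)$.

A single linearization may be useless [11], so we keep a pool of them. Let $\mathcal X^L\supseteq\mathcal X$ be the part of $\mathcal B$ satisfying all linearized constraints in the pool. Let $f_i^L$ be the maximum of $0$ and the linearizations of $f_i$ in the pool. Then $f^L\leqq f$ on $\mathcal X$. Define $v^L\le v$ and $\varphi^L$ from $f^L$ and $\mathcal X^L$ as above, and put
$$m=\min_{\mathcal X^L}\varphi^L=\min(v^L+q)\le m^*.$$

**Algorithm 3.1** (A call with quadratic $q$ and tolerance $\tau\le1$)

- **(k1)** Compute $m$, the minimizer $\bar u$ of $v^L+q$, and the centroid $\bar x$ of the density proportional to $\exp(-12n\varphi^L/\tau)$ on $\mathcal X^L$.
- **(k2)** Linearize at $\bar x$. If $\bar x\in\mathcal X$ and $\varphi(\bar x)\le m+\tau$, go to (k3). Otherwise add the linearization to the pool and go to (k1).
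- **(k3)** Return $\bar x$, $\bar u$, $s=-\nabla q(\bar u)$ and the cut $\ell(u)=v^L(\bar u)+\langle s,u-\bar u\rangle$.

The pool is kept from one call to the next. Since $s\in\partial v^L(\bar u)$, we have
$$\ell\le v^L\le v,\qquad \ell(u)+q(u)=m+\rho|u-\bar u|^2.\tag{4}$$

**Proposition 3.2** *The output of Algorithm 3.1 has the following properties.*

(i) *The minimizer $u^*$ of $v+q$ and the subgradient $s^*=-\nabla q(u^*)\in\partial v(u^*)$ satisfy $|u^*-\bar u|\le\sqrt{\tau/\rho}$ and $|s^*-s|\le2\sqrt{\rho\tau}$.*

(ii) *Let $\zeta\in\partial v(u)$ have weight vector $\lambda$, and let $\gamma=\tau+|\zeta-s|\,(|u-\bar u|+\sqrt{\tau/\rho})$. Then $v(u)\le\ell(u)+\gamma$ and $\lambda^Tf(\bar x)\le h(\lambda)+\gamma$.*

*Proof* (i) By (4), $\rho|u^*-\bar u|^2\le m^*-m\le\tau$. Moreover $|s^*-s|=2\rho|u^*-\bar u|$.

(ii) Let $\hat u$ attain the minimum in $\sigma_q(f(\bar x))$, and let $\hat t=\max_i(f_i(\bar x)-\hat u_i)\ge\ell(\hat u)$. By (4), $\hat t-\ell(\hat u)+\rho|\hat u-\bar u|^2\le\tau$. Since $f(\bar x)\leqq\hat u+\hat te$, (3) gives
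$$v(u)-\langle\zeta,u\rangle=h(\lambda)\le\lambda^Tf(\bar x)\le\ell(\hat u)+\tau-\langle\zeta,\hat u\rangle\le\ell(u)-\langle\zeta,u\rangle+\gamma .$$
Together with $\ell\le v$ this proves both claims. □

A call $(q',\tau')$ is *$L$-close* to the preceding call $(q,\tau)$ if
$$\rho/2\le\rho'\le2\rho,\qquad\tau/4\le\tau'\le4\tau,\qquad|\nabla q'(\bar u)-\nabla q(\bar u)|^2\le L\rho\tau .$$
Primes indicate quantities defined with $q'$.

**Proposition 3.3** *Let $(q',\tau')$ be $L$-close to $(q,\tau)$, and consider the pool at the end of the call $(q,\tau)$. With $\Delta=(9/4+2L)\tau$ we have $\varphi'(\bar x)\le m'^*+\Delta$ and*
$$\varphi'^L(x)-m'^*\ge\tfrac14(\varphi^L(x)-m)-\Delta\quad\text{for all }x\in\mathcal X^L.$$

*Proof* Let $d=\nabla q'(\bar u)-\nabla q(\bar u)$ and $m_0=\ell(\bar u)+q'(\bar u)$. Then
$$\ell(u)+q'(u)=m_0+\langle d,u-\bar u\rangle+\rho'|u-\bar u|^2,\qquad|\langle d,u-\bar u\rangle|\le\tfrac\rho4|u-\bar u|^2+L\tau .$$
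Let $y\in f(\mathcal X)\cup f^L(\mathcal X^L)$. Then $\max_i(y_i-u_i)-\ell(u)\ge0$ for all $u$. Adding this term, comparing with (4) and minimizing over $u$, we obtain
$$\tfrac14(\sigma_q(y)-m)-L\tau\le\sigma_{q'}(y)-m_0\le\tfrac94(\sigma_q(y)-m)+L\tau .\tag{5}$$
In particular $m_0-L\tau\le m'^*\le\varphi'(\bar x)\le m_0+(9/4+L)\tau$. This gives the first claim, and (5) with $y=f^L(x)$ gives the second. □

An individual call can be expensive. The next result shows that this expense is never repeated needlessly.

**Theorem 3.4** *Consider $M$ calls, the first with an empty pool and $\tau=1$, and each later one $L$-close to its predecessor. They use $O((L+1)nM+\beta)$ linearizations in total.*

*Proof* If $\psi$ is convex with minimum $0$ on a convex body in $\mathbb R^n$, and $\kappa\ge1$, then
$$\textstyle\int\exp(-\psi/\kappa)\le\kappa^n\int\exp(-\psi).\tag{6}$$
Indeed, $\psi(x^0+(x-x^0)/\kappa)\le\psi(x)/\kappa$ for a minimizer $x^0$. We follow the potential
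$$\Psi=\ln\Big(\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal X^L}\exp\big(-12n(\varphi^L(x)-m^*)/\tau\big)\,dx\Big).$$

*Range.* Initially $\varphi^L=\sigma_q(0)\ge m^*-1$, so $\Psi\le12n$. If $x^*$ minimizes $\varphi$ on $\mathcal X$, then $\varphi^L\le\varphi\le m^*+4\tau$ on $x^*+\tau(\mathcal X-x^*)$. Since $\tau\ge4^{-M}$, we always have
$$\Psi\ge-\beta-48n-nM\ln4 .$$

*Adding a linearization.* Let $\psi=12n(\varphi^L-m)/\tau$ before the addition, and let $\pi$ be the distribution in (k1). By (6) with $\kappa=2$ and Markov's inequality,
$$\pi(\psi>6n)\le2^n\exp(-3n)<1/10 .$$
Keep the old value of $m$. After the addition, the compact convex set $\{x\in\mathcal X^L:\varphi^L(x)\le m+\tau\}$ does not contain $\bar x$. Hence it misses a closed halfspace containing $\bar x$. By Theorem 2.3, the part of this halfspace where $\psi\le6n$ has $\pi$-probability greater than $1/4$. On that part the integrand is removed or multiplied by at most $\exp(-6n)$. It increases nowhere. Thus $\Psi$ decreases by at least $1/4$.

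*Starting a new call.* By Proposition 3.3, the new integrand is at most $\exp((108+96L)n-\psi/16)$, where $\psi$ is taken at the end of the old call. By (6) with $\kappa=16$ and by $m\le m^*$, the potential increases by at most $(111+96L)n$.

Therefore $O((L+1)nM+\beta)$ linearizations are added to the pool. Each call uses one further linearization. □

From a sequence of calls we form an inner and an outer approximation,
$$\mathcal P^i=\operatorname{conv}\{f(\bar x):\bar x\text{ returned}\}+\mathbb R^p_\geqq,$$
$$\mathcal P^o=\{u+te\in[0,1]^p:t\ge\ell(u)\text{ for all returned }\ell\}+\mathbb R^p_\geqq .$$
They satisfy $\mathcal P^i\subseteq\mathcal P\subseteq\mathcal P^o$. Suppose that for every $u\in U_0$ and $\zeta\in\partial v(u)$ some call has $\gamma\le\epsilon$ in Proposition 3.2(ii). Then, using (2),
$$\mathcal P^o+\epsilon e\subseteq\mathcal P,\qquad\mathcal P+\epsilon e\subseteq\mathcal P^i.\tag{7}$$

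## 4 An algorithm for two objectives

Let $p=2$ and identify $(u,-u)\in U$ with $u\in\mathbb R$. Then $U_0=[-\frac12,\frac12]$, and $v$ has slope $-1$ to the left of $U_0$ and slope $1$ to its right. The second derivative $\mu=v''$ is a measure of mass $2$ on $U_0$.

The pairs $(u,\zeta)$ with $\zeta\in\partial v(u)$ form a monotone curve. The algorithm follows this curve with a rectangle of width $r$ and height $\delta/r$. It widens the rectangle where the nondominated set is flat and narrows it where the set bends.

**Algorithm 4.1** (Approximation algorithm for two objectives)

*Initialization.*

- **(i1)** Let $\delta$ be the power of two with $\epsilon/8<\delta\le\epsilon/4$. Put $\tau=\delta/512$ and $r_0=r_1=1$.
- **(i2)** Starting with an empty pool, call Algorithm 3.1 with $q_0(u)=u+\frac\delta2(u+1)^2$ and tolerances $1,\frac12,\dots,\tau$. Let $(u_0,s_0)$ be the last pair $(\bar u,s)$ returned. Set $k=1$.

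*Iteration steps.*

- **(k1)** Call Algorithm 3.1 with tolerance $\tau$ and
$$q_k(u)=-s_{k-1}u+\frac{\delta}{2r_k^2}(u-u_{k-1}-r_k)^2 .$$
Let $(u_k,s_k)$ be the pair returned. If $u_k\ge1$, go to (r1).
- **(k2)** If $u_k-u_{k-1}\ge r_k/2$ (a *long* step), set $r_{k+1}=\min\{2r_k,1\}$. Otherwise (a *short* step), set $r_{k+1}=r_k/2$. Increase $k$ by one and go to (k1).

*Results.*

- **(r1)** Return $\mathcal P^i$ and $\mathcal P^o$.

For the analysis, a *dyadic interval* is a set $I=[j2^{-k},(j+1)2^{-k})\subseteq[-1,1)$ with integers $j$ and $k\ge0$. These intervals form two binary trees. The *weight* of $I$ is $\omega(I)=|I|\mu(I)$. Let $H_\eta$ be the number of dyadic intervals of weight at least $\eta$. A parent has at least twice the weight of its child, and some interval of length $2^{-k}$ has weight at least $4^{-k}$. Hence
$$H_{\eta/2}\le2H_\eta+2,\qquad H_\eta\ge\tfrac12\log_2(1/\eta).\tag{8}$$

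**Theorem 4.2** *Algorithm 4.1 terminates with approximations satisfying (7), after $O(nH_\epsilon+\beta)$ linearizations.*

*Proof* Put $a_k=(u_k-u_{k-1})/r_k$ and $b_k=(s_k-s_{k-1})r_k/\delta$. The equation $s_k=-\nabla q_k(u_k)$ says that $a_k+b_k=1$.

Let $(u_k^*,s_k^*)$ be the pair of Proposition 3.2(i) for $q_k$. Then $(u_0^*,s_0^*)=(-1,-1)$ and
$$|u_k^*-u_k|\le r_k/16,\qquad|s_k^*-s_k|\le\delta/(16r_k).$$
Define $a_k^*,b_k^*$ from these pairs in the same way. They differ from $a_k,b_k$ by at most $3/16$, so $5/8\le a_k^*+b_k^*\le11/8$. Monotonicity of $\partial v$ gives $a_k^*b_k^*\ge0$. Thus $0\le a_k^*,b_k^*\le11/8$. A long step has $a_k^*\ge5/16$, and a short step has $b_k^*\ge5/16$.

*Number of steps.* Consider a short step with $r_k=r$. The interval $[u_{k-1}^*,u_k^*]$ has $\mu$-measure at least $5\delta/(16r)$ and meets at most three dyadic intervals of length $r$. We assign the step to one of these, say $I$, with $\omega(I)\ge\delta/16$.

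For all steps assigned to $I$, the point $u_k^*$ lies in a fixed interval of length $19r/8$. Between two of these steps there is a long step of width $r/2$, which increases $u^*$ by at least $5r/32$. So at most 16 steps are assigned to $I$, and there are at most $16H_{\delta/16}$ short steps.

Since $r_1=1\ge r_k$, the width is doubled at most as often as it is halved. There are at most eight long steps of width $1$, because each increases $u^*$ by at least $5/16$. By (8), the number of calls, including those in (i2), is $O(H_\epsilon)$.

We have $\nabla q_k(u_{k-1})-\nabla q_{k-1}(u_{k-1})=-\delta/r_k$, so every call is $4096$-close to its predecessor. Theorem 3.4 gives the bound on the linearizations.

*Quality.* The last $u_k^*$ exceeds $1/2$. Hence every pair $(u,\zeta)$ with $u\in U_0$ and $\zeta\in\partial v(u)$ lies componentwise between $(u_{k-1}^*,s_{k-1}^*)$ and $(u_k^*,s_k^*)$ for some $k$. Then $|u-u_k|\le23r_k/16$ and $|\zeta-s_k|\le23\delta/(16r_k)$. This gives $\gamma<3\delta\le\epsilon$, and (7) follows. □

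## 5 A matching lower bound

We hide independent information behind different parts of $\mathcal P$, at all scales simultaneously. The construction works for any $p$ and any admissible $\mathcal P$.

**Definition 5.1** The *cap* with weight vector $\lambda_J\in\Lambda$ and *depth* $\eta_J>0$ is
$$J=\{y\in\mathcal P:\alpha_J(y)<1\},\qquad\alpha_J(y)=(\lambda_J^Ty-h(\lambda_J))/\eta_J .$$
Its *enlargement* is $\{y\in\mathcal P:\alpha_J(y)<128\}$. A *cap forest* is a finite family of caps in which any two are disjoint, or one contains the enlargement of the other. Let $T_\eta$ be the largest size of a cap forest with all depths in $[\eta,1]$.

Inclusion gives such a family the structure of a forest, whose roots are the maximal caps. Note that $T_\eta\ge1$ for $\eta\le1$.

**Proposition 5.2** *Let $J$ lie $j$ generations below $A$ in a cap forest. Then $\eta_J\le128^{-j}\eta_A$, and $\alpha_J(y)\ge128^j\alpha_A(y)$ for all $y\in\mathcal P\setminus A$.*

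*Proof* It suffices to treat $j=1$. Choose $y^0\in\mathcal P$ with $\alpha_J(y^0)=0$. For $0\le t<128\eta_J$ the point $y^0+te$ belongs to $A$, so $t<\eta_A$. This proves the first claim. For $y\in\mathcal P\setminus A$, the point $y'=y^0+(y-y^0)/\alpha_A(y)$ lies in $\mathcal P$ and has $\alpha_A(y')\ge1$. Hence $128\le\alpha_J(y')=\alpha_J(y)/\alpha_A(y)$. □

**Proposition 5.3** *Let $n'=n-p+1\ge1$, and let $\mathcal F$ be a cap forest of $\mathcal P$ with depths in $[16\epsilon,1]$. There is a finite family of normalized problems with $n$ variables, $\mathcal X=\mathcal B$, extended feasible set $\mathcal P$ and fixed choices of subgradients, with the following property.*

*Suppose that on each of them a randomized method computes, with probability at least $1/2$, for all $J\in\mathcal F$ a solution with $\lambda_J^Tf(x)\le h(\lambda_J)+\epsilon$. Then on one of them its expected number of linearizations is at least $n'|\mathcal F|/16$.*

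*Proof* *The problems.* The variables are $x=(u,z)\in U\times\mathbb R^{n'}$, and
$$\mathcal B=(U\cap[-1,1]^p)\times[-\tfrac12,\tfrac12]^{n'}.$$
Choose signs $\xi_{J,i}\in\{-1,1\}$ for $J\in\mathcal F$ and $1\le i\le n'$. For a cap $J$ that lies $j$ generations below a root, put
$$w_J=16^{-j},\qquad c_{J,i}=\tfrac14\sum_{A\supseteq J}\xi_{A,i}w_A .$$
Let $\ell_J(u)=h(\lambda_J)-\lambda_J^Tu$ and write $\alpha_J(u)=\alpha_J(u+v(u)e)$, so that $v=\ell_J+\eta_J\alpha_J$. Define the convex *pieces*
$$G_{J,i}(u,z)=\ell_J(u)+\eta_J\Big(\frac{|z_i-c_{J,i}|}{w_J}-\frac18\Big)=v(u)+\eta_J\Big(\frac{|z_i-c_{J,i}|}{w_J}-\frac18-\alpha_J(u)\Big).\tag{9}$$
Let $G$ be the maximum of $v(u)$ and all pieces, and let $f(u,z)=u+G(u,z)e$. Fix an order of these functions, with $v$ first, and a rule for selecting a subgradient of each. A linearization uses the first function that attains the maximum.

Since $G\ge v$, all values of $f$ lie in $\mathcal P$. On $\mathcal B$ we have $v\le2$ and $G\le v+1$, because $\eta_J\le w_J$. Thus $0\leqq f\leqq4e$ on $\mathcal B$.

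Given $u\in U_0$, the caps containing $u+v(u)e$ form a chain. Let $z=c_{J_0}$ for the smallest of them, or $z=0$ if there is none. For $J$ in the chain, $|z_i-c_{J,i}|\le w_J/60$, so $G_{J,i}\le v$. For any other $J$, let $A\supseteq J$ be the largest cap outside the chain, and suppose $J$ lies $j\ge0$ generations below it. Then $|z_i-c_{J,i}|\le w_A=16^jw_J$, whereas $\alpha_J(u)\ge128^j$. Again $G_{J,i}\le v$. Hence $G(u,z)=v(u)$, and the extended feasible set is exactly $\mathcal P$.

*Deep pieces are hidden.* Suppose some signs have been revealed, and that with $\xi_{J,i}$ all $\xi_{A,i}$, $A\supseteq J$, have been revealed too. A *completion* assigns values to the remaining signs. Fix any point $x=(u,z)$, and let $G^+$ be the maximum of $G(x)$ over all completions. We claim that if $G^+>v(u)$, then a piece attaining $G^+$ depends on at most two unrevealed signs.

Suppose $G_{J,i}$ depends on three or more and exceeds $v(u)$ for some completion. Let $A\supset J$ be the largest cap with $\xi_{A,i}$ unrevealed, and let $K\supset J$ be its child. Then $J$ lies $j\ge1$ generations below $K$. Let $c$ be the revealed part of the sum $c_{J,i}$, and put
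$$R=(|z_i-c|+w_A/4)/w_K\ge4 .$$
Every completion has $|z_i-c_{J,i}|\le2Rw_K=2R\,16^jw_J$. By (9) and Proposition 5.2,
$$G_{J,i}(x)-v(u)\le2R\,16^j\eta_J\le R\eta_K/4 .$$
Since the left side is positive for some completion, $\alpha_J(u)\le2R\,16^j$. Proposition 5.2 then gives $\alpha_K(u)\le\max\{1,R/4\}=R/4$.

Now let $\xi_{A,i}$ and $\xi_{K,i}$ both point away from $z_i-c$. Then $|z_i-c_{K,i}|\ge Rw_K$, and
$$G_{K,i}(x)-v(u)\ge\eta_K(R-1/8-R/4)>R\eta_K/4 .$$
So $G_{J,i}$ cannot attain $G^+$, which proves the claim.

*Answering a request.* Let the signs be independent and uniform. We produce the linearization at $x$ as follows. If $G^+=v(u)$, we answer with $v$. Otherwise we take the first piece that attains $G^+$ for some completion and reveal its at most two unrevealed signs. With probability at least $1/4$ they agree with that completion. In that case this piece gives the correct answer for all remaining completions. If they do not agree, we recompute $G^+$ and repeat.

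The answers depend only on revealed signs, so the other signs remain independent and uniform. Conditionally on the past, a linearization reveals at most eight signs in expectation. When it is finished, $G(x)=G^+$.

Suppose that $\lambda_J^Tf(x)\le h(\lambda_J)+\epsilon$, that is, $G(x)\le\ell_J(u)+\epsilon$. If some $\xi_{J,i}$ were still unrevealed, a completion would have $|z_i-c_{J,i}|\ge w_J/4$. This would give $G^+\ge\ell_J(u)+\eta_J/8>G(x)$, which is impossible. A successful run therefore reveals all $n'|\mathcal F|$ signs. Averaged over the signs, the expected number of linearizations is at least $n'|\mathcal F|/16$. □

It remains to show that for two objectives the quantities in the upper and lower bounds agree.

**Proposition 5.4** *For $p=2$ and admissible $\mathcal P$, the numbers $E_\epsilon(\mathcal P)$, $H_\epsilon$ and $T_{16\epsilon}$ are within absolute constant factors of each other.*

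*Proof* For a compact interval $J$, let $\operatorname{sag}J$ be the largest amount by which the chord of $v$ over $J$ exceeds $v$. It is continuous in the endpoints and monotone under inclusion. For $J=[a,b]$, the difference between the chord and $v$ at $u$ is
$$\int_J\frac{(\min\{u,t\}-a)(b-\max\{u,t\})}{b-a}\,d\mu(t).$$
Hence
$$\tfrac12\int_J\operatorname{dist}(t,\partial J)\,d\mu\le\operatorname{sag}J\le\int_J\operatorname{dist}(t,\partial J)\,d\mu\le|J|.\tag{10}$$
If $\operatorname{sag}J>0$, the chord cuts off a cap of that depth, whose projection onto $U$ is the interior of $J$. Nested intervals give nested caps.

Divide $[-1,1]$ from left to right into $m_\eta$ intervals of sag $\eta$ and possibly one last interval of smaller sag. The boundary points of $\mathcal P$ above the division points form an $\eta$-cover. So for $\eta\le1$,
$$N_\eta\le m_\eta+2,\qquad m_\eta\le T_\eta .\tag{11}$$

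*(a) $T_{16\epsilon}\le E_\epsilon$.* In a cap forest, the caps with depth in $(2^{-k},2^{1-k}]$ are disjoint by Proposition 5.2. By (2), each of them contains a point of every $2^{-k}$-cover. Now sum over $k$.

*(b) $E_\epsilon=O(H_\epsilon)$.* Let $\mathcal T$ consist of the two dyadic roots and the children of all dyadic intervals of weight at least $\epsilon$. Then $|\mathcal T|=2H_\epsilon+2$. The leaves of $\mathcal T$ partition $[-1,1)$ and have weight below $\epsilon$. By (10), $N_\epsilon\le|\mathcal T|+1$.

Let $J\subseteq[-1,1]$ have sag $\eta\ge8\epsilon$. We claim that
$$\sum\{\omega(I):I\in\mathcal T,\ I\subseteq J,\ \omega(I)\le\eta\}\ge\eta/4 .$$
If some dyadic $I\subseteq J$ has weight above $\eta$, pass repeatedly to the heavier child. This leads to an interval of weight in $(\eta/4,\eta]$, which belongs to $\mathcal T$.

Otherwise consider the maximal dyadic intervals $I\subseteq J$. On each of them $\operatorname{dist}(t,\partial J)\le2|I|$, so by (10) their weights sum to at least $\eta/2$. Those not in $\mathcal T$ lie in the at most two leaves containing an endpoint of $J$, and they contribute less than $2\epsilon\le\eta/4$. This proves the claim.

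Consequently $m_\eta\le4\sum\{\omega(I)/\eta:I\in\mathcal T,\ \omega(I)\le\eta\}$. Summing over the powers of two $\eta\ge8\epsilon$ gives at most $8|\mathcal T|$. The remaining three terms of $E_\epsilon$ are each at most $N_\epsilon$. Now (b) follows from (8) and (11).

*(c) $H_\epsilon=O(T_{16\epsilon})$.* Put $\eta=16\epsilon$. By (8) it suffices to bound $H_{4\eta}$. Let $D$ be the set of division points, including $\pm1$, so that $|D|\le T_\eta+2$. For $k\ge0$ let
$$D_k=\{d\in D:\operatorname{sag}[d-2^{-k},d+2^{-k}]\ge\eta\},\qquad V_k=\bigcup_{d\in D_k}[d-2^{-k},d+2^{-k}].$$
These sets decrease with $k$.

Let $I$ be dyadic with $|I|=2^{-k-2}$ and $\omega(I)\ge4\eta$. By (10), the concentric closed interval of length $3|I|$ has sag at least $2\eta$. It therefore contains a point $d\in D$. This point belongs to $D_k$, and $I\subseteq V_k$. Hence
$$H_{4\eta}\le6+4\sum_k2^k|V_k| ,\tag{12}$$
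where $|V_k|$ is the total length.

The *span* of a component of $V_k$ is the distance between its outermost points of $D_k$. The component is *tight* if its span is at most $2^{-k}$. A tight component has length at most $3\cdot2^{-k}$. Any other component has length at most three times its span.

Each span is a sum of distances, none exceeding $2^{1-k}$, between consecutive points of $D_k$. At most $2|D|$ pairs are ever consecutive, since deleting a point creates at most one new pair. A pair at distance $t$ contributes
$$\sum_{k:\,2^kt\le2}2^kt\le4$$
to the sum of the scaled spans. So the components that are not tight contribute at most $24|D|$ to $\sum_k2^k|V_k|$.

There are at most three components with $k\le1$. Consider the tight components with $k\ge2$ and $k$ in one residue class modulo 10. Their sags lie in $[\eta,1]$, and any two of them are disjoint or nested.

Let $J\subset A$ be two of them, with $A$ a component of $V_k$. Then $|J|\le3\cdot2^{-k-10}$, and $J$ has distance at least $2^{-k-1}$ from the endpoints of $A$. By convexity of $v$, the enlargement of the cap over $J$ projects to within $128|J|<2^{-k-1}$ of $J$. It is therefore contained in the cap over $A$.

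Thus each residue class gives a cap forest, and there are at most $3+10T_\eta$ tight components. By (12), $H_{4\eta}=O(T_\eta)$. □

We can now prove the main result.

**Theorem 5.5** *Let $p=2$, $n\ge2$, $0<\epsilon\le1/16$ and $\beta_0\ge0$, and let $\mathcal P$ be any admissible set. Consider the normalized problems with $n$ variables, extended feasible set $\mathcal P$ and $\beta\le\beta_0$, with arbitrary choices of subgradients.*

(i) *On each of them Algorithm 4.1 computes approximations satisfying (7) with $O(nE_\epsilon(\mathcal P)+\beta_0)$ linearizations.*

(ii) *Let a randomized method, which may depend on $\mathcal P$ and $\beta_0$, compute on each of them, with probability at least $1/2$, solutions whose objective vectors form an $\epsilon$-cover. Then on one of them its expected number of linearizations is $\Omega(nE_\epsilon(\mathcal P)+\beta_0)$.*

*Proof* Part (i) follows from Theorem 4.2 and Proposition 5.4. The bound $\Omega(nE_\epsilon)$ in (ii) follows from (2) and Propositions 5.3 and 5.4. It remains to prove the bound $\Omega(\beta_0)$ when $k=\lfloor\beta_0/(3n')\rfloor\ge1$, where $n'=n-1$.

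Take $\mathcal B$ as in Proposition 5.3 and $f(u,z)=u+v(u)e$. For an abstract chain of $k$ nodes, with $\eta_J=128^{-j}$ in generation $j$, define $G$ as in that proof with $v$, $\ell_J$ and $\alpha_J$ replaced by zero. Use $G\le0$ as the constraint.

The feasible $z$ form a cube of side $16^{1-k}/4$, so $\beta\le3n'k\le\beta_0$. The extended feasible set is $\mathcal P$. As before, a linearization reveals at most eight signs in expectation, and all $n'k$ signs are revealed once a feasible solution has been computed. The expected number of linearizations is thus at least $n'k/16\ge\beta_0/96$. □

### Illustrative examples

In these examples $\beta=0$.

**Example 5.6** If there is only one nondominated point, then $N_\eta=1$ for all $\eta$. Theorem 5.5 gives $\Theta(n\log(1/\epsilon))$, the classical order for one objective [19].

**Example 5.7** If the nondominated set is a quarter of the unit circle, then $N_\eta=\Theta(\eta^{-1/2})$. The cost is $\Theta(n\epsilon^{-1/2})$, that is, $\Theta(n)$ per point.

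**Example 5.8** If the nondominated set is the polygonal line through $V\ge2$ equally spaced points of this arc, including its ends, then $N_\eta=\Theta(\min\{V,\eta^{-1/2}\})$. For $\epsilon\le V^{-2}$ the cost is $\Theta(nV\log(2/(\epsilon V^2)))$. The work needed to reach accuracy $V^{-2}$ is shared among the vertices. Every further digit has to be paid for at each vertex separately.

## 6 Any fixed number of objectives

With more objectives a decision maker often asks for only a part of the nondominated set. We describe such a part by a set $\mathcal A\subset U$ of reference points. A feasible solution *serves* $a\in\mathcal A$ if it minimizes $\sigma_{q_a}\circ f$ to within $\epsilon$, where $q_a(u)=|u-a|^2$. Let $M(\mathcal A,r)$ be the smallest number of balls of radius $r$ that cover $\mathcal A$, and put
$$K_\epsilon(\mathcal A)=\sum_{k\ge0,\ 4^{-k}\ge\epsilon}M(\mathcal A,2^{-k}).$$
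Changing $r$ by a constant factor changes $M(\mathcal A,r)$ by a factor $O_p(1)$. We use this without further mention.

**Theorem 6.1** *Let $\mathcal A\subset U$ be nonempty.*

(i) *If $|a|\le2\sqrt p$ on $\mathcal A$, then for every normalized problem $O_p(nK_\epsilon(\mathcal A)+\beta)$ linearizations suffice to compute solutions serving all $a\in\mathcal A$.*

(ii) *Let $n\ge p$ and $|a|\le1/(4\sqrt p)$ on $\mathcal A$. A randomized method that does so with probability at least $1/2$ on all normalized problems needs $\Omega_p(nK_\epsilon(\mathcal A))$ linearizations in expectation on one with $\beta=0$.*

*Proof* (i) Let $D_0\subseteq D_1\subseteq\dots$ be maximal $2^{-k}$-separated subsets of $\mathcal A$. Let $k_1$ be the first index with $4^{-k_1}\le\epsilon/13$. For $1\le k\le k_1$ and $d\in D_k$, join $(d,k)$ to a node $(d',k-1)$ with $d'\in D_{k-1}$ and $|d-d'|\le2^{1-k}$.

Traverse the resulting trees one after another, depth first. At each visit to $(d,k)$, call Algorithm 3.1 with $q_d$ and $\tau=4^{-k}$. This makes $O_p(K_\epsilon)$ calls, each $64p$-close to its predecessor, so Theorem 3.4 gives the bound. Every $a\in\mathcal A$ lies within $2^{-k_1}$ of some $d\in D_{k_1}$. By Proposition 3.3 with $L=4$, the solution returned at $(d,k_1)$ serves $a$.

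(ii) Let $r_0=1/(4\sqrt p)$ and
$$\mathcal P=\operatorname{conv}\{u+(\tfrac12+|u|^2)e:|u|\le r_0\}+\mathbb R^p_\geqq .\tag{13}$$
This set is admissible. For $|u|\le r_0$ the vector $(e-2u)/p$ lies in $\Lambda$, so $v(u)=\frac12+|u|^2$. The cap of depth $r^2$ with the weight vector of $d$ projects onto the open ball $B(d,r)$, provided $|d|+r<r_0$. Nested balls give nested caps.

The minimizer of $v+q_a$ is $d=a/2$. Applying the argument of Proposition 3.2(ii) to the tangent at $d$ shows that a solution serving $a$ minimizes the weighted sum of $d$ to within $\epsilon$. By Proposition 5.3, it suffices to find a cap forest of size $\Omega_p(K_\epsilon)$ with centres in $\mathcal A/2$ and depths in $[16\epsilon,1]$.

Now let $D_k$ be nested maximal $2^{-k}$-separated subsets of $\mathcal A/2$. Consider the levels $k$ with $2^{-k}\le r_0$ and $4^{-k}\ge256\epsilon$. If there are none, then $K_\epsilon=O_p(1)$ and one cap of depth $1$ suffices. Otherwise let $k_2$ be the last of them. The sum of $|D_k|$ over these levels is $\Omega_p(K_\epsilon)$.

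To $(d,k)$ with $d\in D_k$ assign the cap over $B(d,2^{-k}/4)$. The caps of one level are disjoint, so level $k_2$ gives a forest of size $|D_{k_2}|$.

Call $(d,k)$ *isolated* if $B(d,2^{-k}/2)$ contains no other point of $D_{k+6}$. At most $|D_{k+6}|-|D_k|$ pairs of level $k$ are not isolated. The sum of these numbers is at most $6|D_{k_2+6}|=O_p(|D_{k_2}|)$.

Let $(d,k)$ be isolated and let $d'\in D_{k'}$ with $k'\ge k+6$. Then either $|d'-d|\le2^{-k-6}$ or $|d'-d|\ge2^{-k-1}-2^{-k-6}$. In the first case the cap of $(d,k)$ contains the enlargement of the cap of $(d',k')$. In the second case the two caps are disjoint.

So the isolated pairs split into six cap forests according to $k$ modulo 6. One of our seven forests has size $\Omega_p(K_\epsilon)$. □

**Corollary 6.2** *For every normalized problem, approximations satisfying (7) can be computed with $O_p(n\epsilon^{-(p-1)/2}+\beta)$ linearizations. For $n\ge p$, every randomized method that computes an $\epsilon$-cover with probability at least $1/2$ needs $\Omega_p(n\epsilon^{-(p-1)/2})$ linearizations in expectation on some problem with $\beta=0$.*

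*Proof* Run the method of Theorem 6.1(i) with $\mathcal A$ the ball of radius $2\sqrt p$. Let $u\in U_0$ and $\zeta\in\partial v(u)$. Then $|\zeta|\le\sqrt p$, so $a=u+\zeta/2\in\mathcal A$. Choose $d\in D_{k_1}$ with $|a-d|^2\le\tau=4^{-k_1}$.

The pair of Proposition 3.2(i) for $q_d$ satisfies $u^*+s^*/2=d$. By monotonicity of $\partial v$,
$$|u-u^*|^2+|\zeta-s^*|^2/4\le\tau .$$
Hence $|u-\bar u|\le2\sqrt\tau$ and $|\zeta-s|\le4\sqrt\tau$. This gives $\gamma\le13\tau\le\epsilon$, and (7) follows.

The set (13) has $\Omega_p(\epsilon^{-(p-1)/2})$ disjoint caps of depth $16\epsilon$. The lower bound follows from (2) and Proposition 5.3. □

## 7 Conclusion

We have studied the two questions left open in [11] with the linearization as the unit of effort. For normalized problems with two objectives, the effort is determined up to absolute constants by $n$, $\beta$ and the sizes of the smallest approximations at all tolerances between $\epsilon$ and $1$. One algorithm attains this bound for every nondominated set and every choice of subgradients.

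For three or more objectives we have obtained only worst-case orders, for the whole nondominated set and for prescribed reference points near the origin of $U$. A formula valid for each individual nondominated set remains open there.

Our bounds do not count the work done on the linearized problem. Exact centroids are expensive, and an implementation would estimate them by sampling, as in [6]. The constants in our proofs are large, and we have not tested the algorithm numerically.
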